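# Optimal ROC curves for functional markers with unknown common principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a diagnostic marker is a curve and the two populations have different covariance operators, it is customary to assume that these operators share their eigenfunctions. We determine what this assumption is worth. Consider equivalent Gaussian populations whose difference has smoothness $\alpha$, with $n_D$ diseased and $n_H\ge n_D$ healthy subjects. Under the usual eigenvalue spacing and a separation condition, the minimax area between the optimal ROC curve and that of a trained index has exact order
$$n_D^{-2\alpha/(2\alpha+1)}+(n_Dn_H)^{-2\alpha/(2\alpha+3)},$$
against $n_D^{-\alpha/(\alpha+1)}$ without the assumption. The second term is the price of not knowing the eigenfunctions. When it dominates, rules that are diagonal in the empirical principal components of the healthy sample are suboptimal, although the model is true. A single data-driven banded index attains the optimal rate whether or not the model holds. The main tool is a localization bound for empirical eigenfunctions that remains valid where they are no longer consistent.

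**Keywords:** Banding; Common principal components; Functional data; Minimax rate; Quadratic discrimination; ROC curve.

## 1 Introduction

A diagnostic marker is judged by how well it separates diseased from healthy subjects. The ROC curve records this separation over all thresholds, and the area under it (AUC) summarizes it. A marker that is itself a curve must first be reduced to a number by an index, and the ROC curve depends on that index. The likelihood ratio gives the best possible curve. The practical question is how close to it an index trained on a finite sample can come.

Bianco, Boente and Pardo-Fernández (2024) recommend a quadratic index when the covariance operators differ. They motivate it by the functional common principal components (FCPC) model, in which both operators have the same eigenfunctions (Flury, 1984; Boente, Rodriguez and Sued, 2010). They prove consistency for a fixed number of components. Referring to the fixed-dimensional study of Flury and Schmid (1992), they leave open how much is gained by exploiting such a constraint in the estimation.

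The same model underlies much of the theory of functional classification. Dai, Müller and Yao (2017) use it, with estimated eigenfunctions, to construct consistent Bayes classifiers. The closest result to ours is due to Wang, Shang, Cao and Liu (2021). They study equivalent Gaussian measures, for which perfect classification is impossible (Delaigle and Hall, 2012; Berrendero, Cuevas and Torrecilla, 2018). In our notation, they obtain the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ for the excess misclassification risk. Their rule treats the scores in the common basis as observed.

In practice that basis is unknown. The optimal squared error for the $j$th eigenfunction is of order $j^2/n$ (Hall and Horowitz, 2007; Wahl, 2022; see Yan and Yao, 2026, for discretely observed curves). Arguments that replace each eigenfunction by its estimate therefore stop at $j\approx\sqrt n$. We show that components beyond this point still carry usable diagnostic information, and we determine how much. With $n$ curves per group and covariance operators that are bounded apart, the minimax loss of AUC has the following exact orders.

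| Eigenfunctions | Minimax loss of AUC |
|---|---|
| Common and known | $n^{-2\alpha/(2\alpha+1)}$ |
| Common and unknown, spaced eigenvalues, $\alpha\ge 1/2$ | $n^{-2\alpha/(2\alpha+1)}$ |
| Common and unknown, spaced eigenvalues, $\alpha<1/2$ | $n^{-4\alpha/(2\alpha+3)}$ |
| Common and unknown, arbitrary ties | $n^{-\alpha/(\alpha+1)}$ |
| Not common | $n^{-\alpha/(\alpha+1)}$ |

Our main theorem also covers intermediate multiplicities, vanishing separation and unbalanced samples. The optimal rule bands the matrix of the quadratic index in the empirical principal component basis. Banding is a familiar device (Bickel and Levina, 2008). Here the true matrix is diagonal, and the band absorbs the error in the basis.

Section 2 introduces the loss and the Gaussian likelihood ratio. Section 3 gives the model and the index, and Section 4 the results. Section 5 contains some comments. All proofs are in the Appendix.

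## 2 Preliminaries

### 2.1 Basic notions

Let $X_D\sim P_D$ and $X_H\sim P_H$ be independent elements of an infinite-dimensional separable Hilbert space $\mathcal H$. An index is a measurable map $\Upsilon:\mathcal H\to\mathbb R$. Its curve $\mathrm{ROC}_\Upsilon(p)$ is the sensitivity of the rule that thresholds $\Upsilon$ at specificity $1-p$, with randomization at ties. The area under it is
$$\mathrm{AUC}_\Upsilon=\mathbb P\{\Upsilon(X_D)>\Upsilon(X_H)\}+\tfrac12\mathbb P\{\Upsilon(X_D)=\Upsilon(X_H)\}.$$
By the Neyman–Pearson lemma, the curve $\mathrm{ROC}^*$ of the likelihood ratio dominates all others. We measure an index by its regret
$$\mathcal R(\Upsilon)=\mathrm{AUC}^*-\mathrm{AUC}_\Upsilon=\int_0^1|\mathrm{ROC}^*(p)-\mathrm{ROC}_\Upsilon(p)|\,dp .$$

### 2.2 The Gaussian case

Let $P_g$ be Gaussian with mean $\mu_g$ and covariance operator $\Gamma_g$, $g=D,H$. Write $\Gamma=\Gamma_H=\sum_j\lambda_j\,\phi_j\otimes\phi_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\{\phi_j\}$ is an orthonormal basis. By the Feldman–Hájek theorem, $P_D$ and $P_H$ are equivalent exactly when
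$$\mu_D-\mu_H=\Gamma^{1/2}m,\qquad \Gamma_D=\Gamma^{1/2}(I+\Delta)\Gamma^{1/2},$$
with $m\in\mathcal H$, $\Delta$ symmetric and Hilbert–Schmidt, and $I+\Delta$ invertible.

We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|(A,h)\|^2=\|A\|_F^2+\|h\|^2$ for a pair formed by a symmetric operator and a vector. With $Z_j=\lambda_j^{-1/2}\langle X-\mu_H,\phi_j\rangle$, and coordinates taken in the basis $\{\phi_j\}$, define
$$\Upsilon_{A,h}(X)=\tfrac12\sum_{j,\ell}A_{j\ell}(Z_jZ_\ell-\mathbb I_{\{j=\ell\}})+\sum_jh_jZ_j .$$
The series converge in mean square. Up to an additive constant, the log-likelihood ratio is $\Upsilon_{A_0,h_0}$, where
$$\mathbf t_0=(A_0,h_0)=\Psi(\Delta,m):=\big(I-(I+\Delta)^{-1},\,(I+\Delta)^{-1}m\big);$$
see Rao and Varadarajan (1963) and Bogachev (1998).

**Lemma 2.1.** *Suppose that $I+\Delta\ge I/L$, that $\|(\Delta,m)\|^2\le L$, and that $\Delta$ has two eigenvalues, counted with multiplicity, of modulus at least $\rho\ge0$. If $\epsilon=\|(A,h)-\mathbf t_0\|$, then*
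$$\mathcal R(\Upsilon_{A,h})\le C\min(\epsilon,\epsilon^2/\rho),$$
*where $C$ depends only on $L$.*

## 3 Functional setting

### 3.1 The model

Fix $a>1$, $\alpha>0$, $\theta\in[0,1]$, $L\ge2^a$ and $\rho\in[0,1/2]$. Let $\Pi_k$ be the projector onto the span of $\phi_1,\dots,\phi_k$. The following conditions are required to hold for some choice of the eigenbasis.

* **A1** $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$ for all $j$.
* **A2** $I+\Delta\ge I/L$, and $\|\Delta-\Pi_k\Delta\Pi_k\|_F^2+\|m-\Pi_km\|^2\le L\max(k,1)^{-2\alpha}$ for all $k\ge0$.
* **A3** $\Delta$ has two eigenvalues, counted with multiplicity, of modulus at least $\rho$.
* **A4** $\Delta=\sum_j\delta_j\,\phi_j\otimes\phi_j$.
* **A5** $1-\lambda_\ell/\lambda_j\ge(\ell-j)/(L\ell)$ whenever $\ell-j\ge L\ell^\theta$.

Assumption A4 is the FCPC model. The diseased eigenvalues $\lambda_j(1+\delta_j)$ need not be in decreasing order. Assumption A3 says that the covariance operators differ in at least two directions, and it is void when $\rho=0$.

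Assumption A5 allows $\lambda_j$ to have multiplicity of order $j^\theta$. For $\theta=0$ and $L$ large enough, it follows from A1 and the usual condition $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$, which Brownian motion satisfies. For $\theta=1$ it is void.

Let $\mathcal P_\theta$ be the class of pairs $(P_D,P_H)$ satisfying A1–A5. Let $\mathcal P_U$ be the unconstrained class, defined by A1–A3.

### 3.2 Definition of a banded quadratic index

We observe independent samples of sizes $n_D\le n_H$. Put $n=\lfloor n_D/4\rfloor$, $N=n_H-2n-1$ and $K=\lfloor n/\log n\rfloor$.

*Scores.* From $N+1$ healthy curves compute the mean $\bar X$ and the covariance operator $\hat\Gamma$, with divisor $N$. Let $(\hat\lambda_s,\hat\phi_s)$ be its eigenpairs in decreasing order, and set
$$y(X)=\big(\hat\lambda_s^{-1/2}\langle\hat\phi_s,X-\bar X\rangle\big)_{s\le K}.$$

*Coefficients.* From $n$ further curves in each group compute the means $\bar y_g$ and the unbiased covariance matrices $\hat\Sigma_g$ of the scores. Set
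$$\hat\Omega_g=\frac{n-K-2}{n-1}\hat\Sigma_g^{-1},\qquad \hat{\mathbf t}=\big(\hat\Omega_H-\hat\Omega_D,\ \hat\Omega_D(\bar y_D-\bar y_H)\big).$$
Compute a second copy $\tilde{\mathbf t}$ from another $n$ curves in each group.

*Banding.* For a pair $(B,\beta)$, let $\mathcal M_{k,b}(B,\beta)$ keep the entries $B_{st}$ with $s,t\le k$ and $|s-t|<b$, keep the entries $\beta_s$ with $s\le k$, and set the rest to zero. Thus $b=1$ imposes the diagonal form suggested by the FCPC model, while $b=k$ imposes no constraint. Let $(\hat k,\hat b)$ minimize $\|\mathcal M_{k,b}\hat{\mathbf t}-\tilde{\mathbf t}\|$ over powers of two with $1\le b\le k\le K$. With $(\hat B,\hat\beta)=\mathcal M_{\hat k,\hat b}\hat{\mathbf t}$, define
$$\hat\Upsilon_{\rm band}(X)=\tfrac12\,y(X)^\top\hat B\,y(X)+\hat\beta^\top y(X).$$
The construction uses none of $a,\alpha,\theta,L,\rho$.

## 4 Optimality results

From now on, the positive constants $c,C,n_0$ depend only on $a,\alpha,\theta,L$. In particular, they do not depend on $\rho$. Put
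$$r_\theta=n_D^{-2\alpha/(2\alpha+1+\theta)}+(n_Dn_H)^{-2\alpha/(2\alpha+3)}.$$

**Theorem 4.1.** *For $n_H\ge n_D\ge n_0$,*
$$c\,\frac{r_\theta}{\rho+\sqrt{r_\theta}}\le\inf_{\hat\Upsilon}\sup_{\mathcal P_\theta}\mathbb E\,\mathcal R(\hat\Upsilon)\le\sup_{\mathcal P_\theta}\mathbb E\,\mathcal R(\hat\Upsilon_{\rm band})\le C\,\frac{r_\theta}{\rho+\sqrt{r_\theta}} .$$
*The infimum is over all indexes constructed from the two samples, quadratic or not. The same bounds hold over $\mathcal P_U$ with $r_\theta$ replaced by $r_1\asymp n_D^{-\alpha/(\alpha+1)}$.*

**Remark 4.1.** Fix $\rho>0$.

a) With known eigenfunctions, the rate over $\mathcal P_0$ is $n_D^{-2\alpha/(2\alpha+1)}$; see the end of the proof. Not knowing them is therefore free exactly when $n_H\gtrsim n_D^{2/(2\alpha+1)}$. Below this threshold, recruiting healthy subjects alone improves the rate. Without the FCPC model it never does.

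b) If $\theta=0$, $n_D=n_H$ and $\alpha<1/2$, the proof uses $k\asymp n_D^{2/(2\alpha+3)}\gg\sqrt{n_D}$ components and a growing bandwidth $b\asymp k^2/n_H$.

c) The Mann–Whitney statistic of a trained index on held-out data underestimates $\mathrm{AUC}^*$ by exactly $\mathbb E\mathcal R(\hat\Upsilon)$ on average. This bias can be made $o(n_D^{-1/2})$ uniformly over $\mathcal P_\theta$ if and only if $\alpha>(1+\theta)/2$.

The next result shows that the off-diagonal terms are needed.

**Theorem 4.2.** *Let $\hat\Upsilon(X)=\sum_{s\le K}\{d_s\,y_s(X)^2+\beta_s\,y_s(X)\}$, where the coefficients may depend on all the data and even on $(P_D,P_H)$. For $n_H\ge n_D\ge n_0$,*
$$\sup_{\mathcal P_0}\mathbb E\,\mathcal R(\hat\Upsilon)\ge c\,\frac{n_H^{-\alpha}}{\rho+n_H^{-\alpha/2}} .$$
*This holds even if the supremum is restricted to pairs with $\lambda_j=j^{-a}$.*

We have $n_H^{-\alpha}/r_0\to\infty$ exactly when $n_H=o(n_D^{2/(2\alpha+1)})$. Diagonal rules thus lose in rate throughout the regime in which the unknown basis matters.

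The upper bound rests on the following result. For a set $\mathcal I$ of indices, let $\hat\Pi_{\mathcal I}$ project onto the span of $\{\hat\phi_s:s\in\mathcal I\}$.

**Theorem 4.3.** *Assume A1 and A5. There are constants $c_0,C_0,C$ such that, whenever $j\le c_0N$ and $j^{\theta-1}\le\eta\le1$, some random set $\mathcal I_j\subset[1,C_0j]$ of at most $C_0j\eta$ consecutive integers satisfies*
$$\mathbb E\big\|(I+\hat\Gamma/\lambda_j)^{1/2}(I-\hat\Pi_{\mathcal I_j})\phi_j\big\|^2\le\frac{Cj}{N\eta}.$$

For $\theta=0$ and $1\lesssim b\lesssim j$, this says that $\phi_j$ lies in the span of $b$ consecutive empirical eigenfunctions, up to a squared error of order $j^2/(Nb)$. The set $\mathcal I_j$ may depend on $\Gamma$, and the index does not need to know it.

Spreading of eigenvectors over a window of this kind is known for deformed Wigner matrices (Allez and Bouchaud, 2014; Benigni, 2020). Ledoit and Péché (2011) give limiting overlaps for sample covariance matrices. We need a non-asymptotic bound in infinite dimension with no logarithmic loss. Its proof uses the standard Schur complement method, together with a counting estimate in the spirit of Wegner (1981) that we obtain by a coupling.

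## 5 Final Comments

The value of the FCPC model depends on the spectrum. With arbitrary ties it does not improve the rate. With spaced eigenvalues it replaces the $k^2$ parameters of a quadratic rule on $k$ components by about $k+k^3/n_H$ effective parameters. The banded index realizes this gain and remains optimal when the model fails.

The results concern fully observed Gaussian curves with equivalent laws. This excludes proportional covariance operators with ratio different from one, which give singular laws. The lower bounds use pairs whose eigenvalues may be ordered differently in the two populations, and we make no claim of optimality when the order is known to be preserved. Theorem 4.2 concerns the scores of Section 3.2. It does not cover bases estimated from both samples, such as Flury's maximum likelihood estimator.

## 6 Appendix: Proofs

We use the Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, and the equivalence of the $L^p$ norms of Gaussian polynomials of bounded degree (Bogachev, 1998). We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E(Y\mathbb I_{\mathcal E})$.

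### 6.1 Proof of the results in Section 2

**Proof of Lemma 2.1.** Let $\Lambda=\log(dP_D/dP_H)$ and $dQ=e^{\Lambda/2}dP_H$, so that $Q(\mathcal H)\le1$. Put $T=\Lambda(x)-\Lambda(x')$ and $T_\Upsilon=\Upsilon(x)-\Upsilon(x')$. By antisymmetry,
$$\mathrm{AUC}_\Upsilon=\tfrac12+\tfrac14\iint\operatorname{sgn}(T_\Upsilon)\,(e^{\Lambda(x)}-e^{\Lambda(x')})\,dP_H\,dP_H.$$
This gives the usual formula for the excess ranking risk (Clémençon, Lugosi and Vayatis, 2008) in the form
$$\mathcal R(\Upsilon)=\tfrac12\iint|\sinh(T/2)|\,|\operatorname{sgn}T-\operatorname{sgn}T_\Upsilon|\,dQ\,dQ.\tag{A.1}$$

Let $\Upsilon=\Upsilon_{A,h}$. Where the signs differ, $|T|\le|T-T_\Upsilon|$. The measure $\cosh(T/2)\,dQ\,dQ$ is the average of $P_D\otimes P_H$ and $P_H\otimes P_D$. Under it, $T-T_\Upsilon$ has second moment at most $C\epsilon^2$, by the formulas for the mean and variance of a Gaussian quadratic form. Since $|\tanh(T/2)|\le\min(1,|T|)$, we obtain $\mathcal R\le C\epsilon$. By Chebyshev's inequality, the region $|T|>1$ contributes at most $C\epsilon^2$ to (A.1). Elsewhere $|\sinh(T/2)|\le|T|$.

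Under $Q/Q(\mathcal H)$, the sequence $Z$ is Gaussian with covariance $S=(I-A_0/2)^{-1}$ and mean $m_Q=Sh_0/2$, where $cI\le S\le2I$. Represent two independent copies as $m_Q+S^{1/2}(V\pm U)/\sqrt2$, with $U,V$ independent standard Gaussian sequences. Then
$$T_\Upsilon=\langle U,\mathbf p\rangle,\qquad \mathbf p=S^{1/2}AS^{1/2}V+\sqrt2\,S^{1/2}(Am_Q+h).$$
Likewise $T=\langle U,\mathbf p_0\rangle$, with $(A_0,h_0)$ in place of $(A,h)$. Let $\varphi$ be the angle between $\mathbf p$ and $\mathbf p_0$, taken as $\pi/2$ if either vanishes. Integrating in $U$ gives
$$\iint|T|\,|\operatorname{sgn}T-\operatorname{sgn}T_\Upsilon|\,dQ\,dQ=Q(\mathcal H)^2\sqrt{2/\pi}\;\mathbb E\{\|\mathbf p_0\|(1-\cos\varphi)\}.\tag{A.2}$$

Suppose $\rho>0$. We have $\|\mathbf p_0\|(1-\cos\varphi)\le2\|\mathbf p-\mathbf p_0\|^2/\|\mathbf p_0\|$ and $\mathbb E\|\mathbf p-\mathbf p_0\|^6\le C\epsilon^6$. The operator $S^{1/2}A_0S^{1/2}=2\Delta(2I+\Delta)^{-1}$ has two eigenvalues of modulus at least $c\rho$. A two-dimensional projection of $\mathbf p_0$ therefore has density at most $C/\rho^2$, so $\mathbb E\|\mathbf p_0\|^{-3/2}\le C\rho^{-3/2}$. By Hölder's inequality, (A.2) is at most $C\epsilon^2/\rho$. ∎

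### 6.2 Proof of the results in Section 4

The operator $\hat\Gamma$ is independent of $\bar X$ and has the law of the second-moment operator of $N$ centred Gaussian curves. By A1,
$$\sum_\ell\lambda_\ell/(\lambda_\ell+\lambda_j)\le Cj.\tag{A.3}$$

We use the following result of Koltchinskii and Lounici (2017). For $N$ centred Gaussian observations with covariance $\Sigma$, let $\mathbf r=\operatorname{tr}\Sigma/\|\Sigma\|$. If $t\ge 1$ and $\max(\mathbf r,t)\le N$, then
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{\max(\mathbf r,t)/N}$$
with probability at least $1-e^{-t}$.

Apply this to the curves multiplied by $(\Gamma+\tau I)^{-1/2}$, with $\tau=\lambda_{\lceil c_1N\rceil}$, $t=c_1N\ge1$ and $c_1$ small. By (A.3), the event
$$\mathcal E=\big\{\tfrac12(\Gamma-\tau I)\le\hat\Gamma\le\tfrac12(3\Gamma+\tau I)\big\}$$
has probability at least $1-e^{-c_1N}$. Choose $c_0\le c_1$ so that $\tau\le\lambda_j/16$ for all $j\le c_0N$.

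**Proof of Theorem 4.3.** Rescale so that $\lambda_j=1$. Then $\lambda_1\le CN^a$. Note that $j\eta\ge1$. The $\hat\lambda_s$ are the eigenvalues of the Gram matrix
$$G=N^{-1}\sum_\ell\lambda_\ell\,\mathbf z_\ell\mathbf z_\ell^\top,$$
where the $\mathbf z_\ell\sim N(0,I_N)$ are independent. Take $J=C_1j$, with $C_1$ an integer so large that $\lambda_J\le1/16$, and let $G_\infty$ be the part of the sum with $\ell>J$. On $\mathcal E$, the compression of $\hat\Gamma$ to the coordinates $\ell>J$ has norm at most $1/8$. Hence
$$\|G_\infty\|\le1/8\quad\text{and}\quad\hat\lambda_{J+1}\le1/8\qquad\text{on }\mathcal E.\tag{A.4}$$

*Step 1: counting eigenvalues.* Let $\mathcal N_G(x)$ be the number of eigenvalues of $G$ exceeding $x$. We claim that
$$\mathbb E\{\mathcal N_G(x)-\mathcal N_G(x+\eta)\}\le Cj\eta\qquad(x\ge1/4).\tag{A.5}$$
Jensen's inequality, applied to each diagonal entry of $\hat\Gamma(\hat\Gamma+I)^{-1}$, and (A.3) give
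$$\mathbb E\sum_s\hat\lambda_s/(1+\hat\lambda_s)\le Cj.\tag{A.6}$$
Put $q=\lceil8LJ\eta\rceil$. If $q\ge J$, then $\eta\ge c$ and (A.5) follows from (A.6).

Otherwise put $\kappa=q/(LJ)\in[8\eta,1)$. Since $q\ge LJ^\theta$, A5 gives $\lambda_\ell\le(1-\kappa)\lambda_{\ell-q}$ for $q<\ell\le J$. Let $G'$ be $G$ without its first $q$ terms. Let $G''$ be obtained from $G$ by permuting $\mathbf z_1,\dots,\mathbf z_J$ cyclically, so that $\mathbf z_\ell$ receives the weight $\lambda_{\ell-q}$ for $q<\ell\le J$. Then $G''$ has the law of $G$, and
$$G'\le(1-\kappa)G''+\kappa G_\infty .$$
Since $(1-\kappa)(x+\eta)+\kappa/8\le x$, on $\mathcal E$ we have
$$\mathcal N_G(x)\le q+\mathcal N_{G'}(x)\le q+\mathcal N_{G''}(x+\eta).$$
The left side of (A.5) is thus at most $q+Ne^{-c_1N}\le Cj\eta$.

Let $G^\circ=G-N^{-1}\mathbf z_j\mathbf z_j^\top$, with eigenvalues $\lambda_s^\circ$. By interlacing, (A.5) and (A.6) also hold for $G^\circ$. It follows that, for $\zeta=x+i\eta$ with $x\in[1/2,3/2]$,
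$$\mathbb E\sum_s\frac{\lambda_s^\circ(1+\lambda_s^\circ)}{|\lambda_s^\circ-\zeta|^p}\le Cj\eta^{1-p},\qquad p=2,4.\tag{A.7}$$
Indeed, cover $(1/4,3]$ by intervals of length $\eta$ and use (A.5). Outside that range, $|y-\zeta|\ge(1+y)/5$ and (A.6) applies.

*Step 2: fluctuations.* Let $f$ be smooth with bounded derivative and $y|f'(y)|^2\le CN^4$ on $[0,\infty)$. The squared gradient of $\operatorname{tr}f(G)$ with respect to all the $\mathbf z_\ell$ is
$$4N^{-1}\sum_s|f'(\hat\lambda_s)|^2\,\hat\lambda_s\,\langle\hat\phi_s,\Gamma\hat\phi_s\rangle.$$
The last factor is at most $2(1+\hat\lambda_s)$ on $\mathcal E$, and at most $CN^a$ always. Since $\mathbb P(\mathcal E^c)\le e^{-c_1N}$, the Poincaré inequality gives
$$\operatorname{Var}\operatorname{tr}f(G)\le\frac CN\Big\{1+\mathbb E\sum_s|f'(\hat\lambda_s)|^2\hat\lambda_s(1+\hat\lambda_s)\Big\}.\tag{A.8}$$
The same bound holds for $G^\circ$, which corresponds to the compression of $\hat\Gamma$ to $\phi_j^\perp$.

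*Step 3: the spectral measure of $\phi_j$.* Let $\nu$ be the spectral measure of $\hat\Gamma$ at $\phi_j$, including its atom at zero. Its mean is $\gamma=\|\mathbf z_j\|^2/N$. The Schur complement formula gives
$$s_\nu(\zeta):=\int\frac{d\nu(y)}{y-\zeta}=\frac1{\gamma-\zeta-\xi},\qquad \xi=N^{-1}\mathbf z_j^\top G^\circ(G^\circ-\zeta)^{-1}\mathbf z_j .$$
Since $\mathbf z_j$ is independent of $G^\circ$, (A.7) yields $\mathbb E|\xi|\le Cj/(N\eta)$.

We may assume that $j/(N\eta)$ is below a small constant, because otherwise $\mathcal I_j=\emptyset$ proves the theorem. Then $N\eta^2\ge1$, and $\mathbb E|\xi|<1/2$ for all $x\in[1/2,3/2]$. By continuity there is a non-random $x$ in this interval with $x=1-\mathbb E\operatorname{Re}\xi$. Fix it, and put
$$u=\gamma-x-\operatorname{Re}\xi,\qquad v=\operatorname{Im}\xi\ge0.$$
Then $\mathbb Eu=0$, and $\mathbb Ev\le Cj/N$ by (A.7). Decompose the variance of $\xi$ by conditioning on $G^\circ$. Using (A.7), and (A.8) with $f(y)=y/(y-\zeta)$, we get
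$$\mathbb Eu^2\le C\Big(\frac1N+\frac j{N^2\eta}+\frac j{N^3\eta^3}\Big)\le\frac{Cj\eta}N .$$

Let $\psi(y)=(y-x)^2/\{(y-x)^2+\eta^2\}$ and $w=u^2+(\eta+v)^2$. Since $s_\nu(\zeta)=\{u+i(\eta+v)\}/w$,
$$\ell_0:=\int\psi\,d\nu=1-\eta\operatorname{Im}s_\nu(\zeta)=\frac{u^2+v(\eta+v)}w\le\frac{u^2}{\eta^2}+\frac v\eta .$$
Moreover $0\le1-\eta^2/w\le2\ell_0$ and $\ell_0\le1$, so
$$\int y\,\psi(y)\,d\nu=\gamma-\eta\operatorname{Im}\{\zeta s_\nu(\zeta)\}=\operatorname{Re}\xi+x\ell_0+u(1-\eta^2/w)\le|\xi|+3\ell_0+u^2 .$$
Together these give
$$\mathbb E\int(1+y)\psi(y)\,d\nu(y)\le Cj/(N\eta).\tag{A.9}$$

*Step 4: the window.* Let $\mathcal I=\{s:|\hat\lambda_s-x|\le\eta/8\}$. Take a smooth $f$ with $0\le f\le1$ and $|f'|\le C/\eta$, equal to one on $[x-\eta/8,x+\eta/8]$ and vanishing outside $(x-\eta/4,x+\eta/4)$. By (A.5) and (A.8), $\operatorname{tr}f(G)$ has mean at most $Cj\eta$ and variance at most $Cj/(N\eta)$.

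For $C_0\ge C_1$ large, Chebyshev's inequality shows that the event $\mathcal E\cap\{|\mathcal I|\le C_0j\eta\}$ fails with probability at most $Cj/(N\eta)$. Set $\mathcal I_j=\mathcal I$ on this event and $\mathcal I_j=\emptyset$ off it. By (A.4), $\mathcal I_j\subset[1,C_0j]$.

On the event, the squared norm in the theorem is at most $65\int(1+y)\psi\,d\nu$. Off it, the squared norm equals $1+\gamma\le3+(\gamma-1)^2$. Since $\mathbb E(\gamma-1)^2=2/N$, (A.9) completes the proof. ∎

**Proof of Theorem 4.1: upper bounds.** Take $n_0$ so large that $K\le c_0N$ and $K\le n/2$. Note that $n\le N$ and $N\asymp n_H$.

*Step 1: the scores.* Define $W:\mathcal H\to\mathbb R^K$ by $(Wh)_s=\hat\lambda_s^{-1/2}\langle\hat\phi_s,\Gamma^{1/2}h\rangle$. Then $y(X)=WZ-e$, where $e\sim N(0,WW^\top/(N+1))$ given $\hat\Gamma$. On $\mathcal E$ we have $\hat\lambda_K\ge7\tau$ and $(2\hat\Gamma-\tau I)/3\le\Gamma\le2\hat\Gamma+\tau I$. Therefore
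$$\tfrac12I\le WW^\top\le3I\qquad\text{on }\mathcal E.\tag{A.10}$$
In particular, the map $\mathcal T(B,\beta)=(W^\top BW,W^\top\beta)$ satisfies $\frac12\|\mathbf t\|\le\|\mathcal T\mathbf t\|\le3\|\mathbf t\|$ on $\mathcal E$.

For an orthogonal projector $\Pi$, let $\mathcal V_\Pi$ be the space of all pairs $(\Pi A\Pi,\Pi h)$. The map $\Psi$ and its inverse
$$\Psi^{-1}(A,h)=\big((I-A)^{-1}-I,\ (I-A)^{-1}h\big)$$
preserve $\mathcal V_\Pi$. By the resolvent identity, both are Lipschitz on sets where the inverted operators are bounded below and the vectors are bounded. These bounds hold by A2 and are preserved under compression by $\Pi$. Hence
$$\operatorname{dist}(\mathbf t_0,\mathcal V_\Pi)\le\|\Psi(\Pi\Delta\Pi,\Pi m)-\mathbf t_0\|\le C\operatorname{dist}\{(\Delta,m),\mathcal V_\Pi\}\le C\operatorname{dist}(\mathbf t_0,\mathcal V_\Pi).\tag{A.11}$$
In particular, $\|\mathbf t_0\|\le C$ and $\operatorname{dist}(\mathbf t_0,\mathcal V_{\Pi_k})\le Ck^{-\alpha}$.

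*Step 2: approximation.* Let $d_{k,b}$ be the distance from $\mathbf t_0$ to the range of $\mathcal T\mathcal M_{k,b}$. We show that, over $\mathcal P_U$,
$$\mathbb E[d_{k,k}^2;\mathcal E]\le C(k^{-2\alpha}+k/N),\tag{A.12}$$
and that, over $\mathcal P_\theta$ and for $3C_0k^\theta\le b\le k$,
$$\mathbb E[d_{k,b}^2;\mathcal E]\le C\{k^{-2\alpha}+k/N+k^{2-2\alpha}/(Nb)\}.\tag{A.13}$$

Put $k'=\lfloor k/C_0\rfloor$. We may assume $k'\ge1$, since otherwise both bounds are trivial. For $j\le k'$ define $f_j\in\mathbb R^K$ by
$$(f_j)_s=(\hat\lambda_s/\lambda_j)^{1/2}\langle\hat\phi_s,\phi_j\rangle.$$
Let $\varepsilon_j$ be the squared norm in Theorem 4.3. Suppose that $\mathcal I_j\subset\mathcal J\subset\{1,\dots,k\}$, and let $f_j^{\mathcal J}$ be $f_j$ with its entries outside $\mathcal J$ set to zero. On $\mathcal E$ we have $\Gamma\le2(\hat\Gamma+\lambda_jI)$, so
$$\|\phi_j-W^\top f_j^{\mathcal J}\|^2=\lambda_j^{-1}\|\Gamma^{1/2}(I-\hat\Pi_{\mathcal J})\phi_j\|^2\le2\varepsilon_j.\tag{A.14}$$

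To prove (A.12), let $\Pi_k^W$ project onto the span of $\Gamma^{1/2}\hat\phi_1,\dots,\Gamma^{1/2}\hat\phi_k$. Theorem 4.3 with $\theta=\eta=1$ needs only A1. With (A.14), it gives
$$\mathbb E[\|(I-\Pi_k^W)\phi_j\|^2;\mathcal E]\le Ck/N\qquad(j\le k').$$
The law of $\hat\Gamma$ and the event $\mathcal E$ are invariant under sign changes of the coordinates. The operator $\mathbb E[I-\Pi_k^W;\mathcal E]$ is therefore diagonal in $\{\phi_j\}$, and for every $h$,
$$\mathbb E[\|(I-\Pi_k^W)h\|^2;\mathcal E]\le C(k/N)\|h\|^2+\|h-\Pi_{k'}h\|^2 .$$
Apply this to $h_0$ and to each column of $A_0$. Since $\|A_0-\Pi A_0\Pi\|_F^2\le2\|(I-\Pi)A_0\|_F^2$ for any projector $\Pi$, (A.12) follows.

For (A.13) only the quadratic part remains. Put $b'=\lfloor b/2\rfloor$ and apply Theorem 4.3 with $\eta=\min\{1,b'/(C_0j)\}\ge j^{\theta-1}$. Then
$$|\mathcal I_j|\le b',\qquad\mathbb E\varepsilon_j\le C(j+j^2/b)/N.$$
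Each $\mathcal I_j$ lies in one of the windows $\mathcal J_i=\{ib'+1,\dots,(i+2)b'\}\cap[1,k]$, $i\ge0$, say in $\mathcal J_{i(j)}$. Let $F$ have columns $f_j$, and let $\tilde F$ have columns $f_j^{\mathcal J_{i(j)}}$, for $j\le k'$. All other columns are zero.

On $\mathcal E$ we have $\|Fh\|^2\le\|\hat\Gamma^{1/2}\Gamma^{-1/2}\Pi_{k'}h\|^2\le2\|h\|^2$. Windows of the same parity are disjoint. Thus $\tilde F$ is the sum of two matrices, each a direct sum of submatrices of $F$, and $\|\tilde F\|\le2\sqrt2$.

By A4, $A_0$ is diagonal, with entries of modulus at most $L|\delta_j|$. Hence $B=\tilde FA_0\tilde F^\top$ is supported on the entries kept by $\mathcal M_{k,b}$. With $R=W^\top\tilde F$, (A.10) and (A.14) give, on $\mathcal E$,
$$\|W^\top BW-\Pi_{k'}A_0\|_F^2\le(1+\|R\|)^2\|(R-\Pi_{k'})A_0\|_F^2\le C\sum_{j\le k'}\delta_j^2\varepsilon_j .$$
Summing A2 over dyadic blocks gives $\sum_{j\le k}j^2\delta_j^2\le C(k^{2-2\alpha}+k)$. Taking expectations proves (A.13).

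*Step 3: estimation.* Condition on $\hat\Gamma$ and work on $\mathcal E$. The scores have covariance matrices $\Sigma_H=WW^\top$ and $\Sigma_D=W(I+\Delta)W^\top$, both with spectrum in $[c,C]$. The moments of the inverse Wishart distribution (von Rosen, 1988) give $\mathbb E\hat\Omega_g=\Omega_g:=\Sigma_g^{-1}$ and, for symmetric $B$,
$$\operatorname{Var}\operatorname{tr}(B\hat\Omega_g)=\frac{2(\operatorname{tr}B\Omega_g)^2+2(n-K-2)\operatorname{tr}(B\Omega_gB\Omega_g)}{(n-K-1)(n-K-4)}\le\frac{C\|B\|_F^2}n .$$
The difference $\bar y_D-\bar y_H$ is independent of the $\hat\Omega_g$. It has mean $Wm$, covariance at most $CI/n$, and bounded mean squared norm. Therefore $\hat{\mathbf t}$ and $\tilde{\mathbf t}$ are independent, have mean $\mathbf t_K=(\Omega_H-\Omega_D,\Omega_DWm)$, and satisfy
$$\operatorname{Var}\langle\mathbf u,\hat{\mathbf t}\rangle=\operatorname{Var}\langle\mathbf u,\tilde{\mathbf t}\rangle\le C\|\mathbf u\|^2/n\quad\text{for every fixed pair }\mathbf u.\tag{A.15}$$

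With $\Pi=\Pi_K^W$, the operator $W^\top\Omega_DW$ is the inverse of $\Pi(I+\Delta)\Pi$ on the range of $\Pi$, and $W^\top\Omega_HW=\Pi$. Thus $\mathcal T\mathbf t_K=\Psi(\Pi\Delta\Pi,\Pi m)$, and (A.11) gives
$$\|\mathcal T\mathbf t_K-\mathbf t_0\|\le Cd_{K,K}\le Cd_{k,b}.$$
The map $\mathcal M_{k,b}$ is an orthogonal projector of rank at most $2kb$. Using (A.10) for the bias and (A.15) for the variance, we obtain
$$\mathbb E\|\mathcal M_{k,b}\hat{\mathbf t}-\mathbf t_K\|^2\le C(d_{k,b}^2+kb/n).$$

*Step 4: selection.* Fix a candidate $(k,b)$. Write $\mathbf t_1=\mathcal M_{k,b}\hat{\mathbf t}$ and $\mathbf t_2=(\hat B,\hat\beta)$. The definition of $(\hat k,\hat b)$ gives
$$\|\mathbf t_2-\mathbf t_K\|^2\le\|\mathbf t_1-\mathbf t_K\|^2+2\langle\mathbf t_2-\mathbf t_1,\tilde{\mathbf t}-\mathbf t_K\rangle.$$
Hence
$$\|\mathbf t_2-\mathbf t_K\|\le\|\mathbf t_1-\mathbf t_K\|+2\max_{\mathbf u}|\langle\mathbf u,\tilde{\mathbf t}-\mathbf t_K\rangle|,$$
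where $\mathbf u$ ranges over at most $C\log^2n$ unit pairs determined by $\hat{\mathbf t}$. By (A.15), the maximum has second moment at most $C\log^2n/n$.

Up to a constant, $\hat\Upsilon_{\rm band}=\Upsilon_{\hat A,\hat h}$ with $(\hat A,\hat h)=\mathcal T(\hat B,\hat\beta-\hat Be)$. The matrix $\hat B$ does not depend on $\bar X$, so
$$\mathbb E\|\hat Be\|^2\le3\,\mathbb E\|\hat B\|_F^2/N\le C(1+\mathbb E\|\mathbf t_2-\mathbf t_K\|^2)/N.$$
Removing the conditioning, we get
$$\mathbb E[\|(\hat A,\hat h)-\mathbf t_0\|^2;\mathcal E]\le C\big\{\mathbb E[d_{k,b}^2;\mathcal E]+kb/n+\log^2n/n\big\}.\tag{A.16}$$

For $\mathcal P_\theta$, let $k$ be the largest power of two not exceeding $\min\{n^{1/(2\alpha+1+\theta)},(nN)^{1/(2\alpha+3)}\}$. Then $k\le K$ for $n_0$ large. Let $b$ be the smallest power of two that is at least $3C_0k^\theta+k^2/N$, and use (A.13). If this value exceeds $k$, take $b=k$ and use (A.12). In either case (A.16) is at most
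$$C\{k^{-2\alpha}+k^{1+\theta}/n+k^3/(nN)+\log^2n/n\}\le Cr_\theta .$$
For $\mathcal P_U$, take $b=k\asymp n^{1/(2\alpha+2)}$ and use (A.12). Lemma 2.1, Jensen's inequality and $\mathbb P(\mathcal E^c)\le e^{-c_1N}$ now give the upper bounds. ∎

**Proof of Theorem 4.1: lower bounds.** Since $\mathcal P_1\subset\mathcal P_U$, it suffices to treat $\mathcal P_\theta$.

*Step 1: a family of pairs.* Fix an orthonormal basis $\{e_j\}$ and integers $1\le b\le k$, with $k$ large. Form $\lfloor k/b\rfloor$ consecutive blocks of $b$ indices, starting at $k+1$. Let $\mathcal B$ be the space of symmetric block-diagonal matrices supported on these blocks. Its dimension is at least $kb/4$.

Put $\epsilon=c_3k^{-\alpha}$, with $c_3\le2^{-\alpha}$, and $\sigma=\max(\rho,\epsilon)$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives, for $d\ge8$, at least $2^{d/8}$ sign vectors of length $d$ at mutual Hamming distance at least $d/8$. Apply it to the free entries of $\mathcal B$ and rescale. We obtain $\mathcal O\subset\mathcal B$ with
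$$\log|\mathcal O|\ge kb/50,\qquad\|\omega\|_F=\epsilon,\qquad\|\omega-\omega'\|_F\ge\epsilon/2\quad(\omega\ne\omega'\text{ in }\mathcal O).$$

For $\omega\in\mathcal O$, take zero means and
$$\Delta_\omega=\sigma(e_1\otimes e_1+e_2\otimes e_2)+\omega.$$
Within each block, let the $\phi_j$ be orthonormal eigenvectors of that block of $\omega$. Elsewhere let $\phi_j=e_j$. Then A2–A4 hold.

Let $\bar\jmath$ be the first index of the block containing $j$, with $\bar\jmath=j$ outside the blocks. We use two spectra.

* *Spaced:* $\lambda_j=j^{-a}$. Then A1 and A5 hold for every $\theta$.
* *Tied:* $\lambda_j=\bar\jmath^{\,-a}$, with $b\le k^\theta$. Then A1 holds because $L\ge2^a$. If $\ell-j\ge L\ell^\theta$, then $\ell-\bar\ell\le(\ell-j)/2$. Hence $1-\lambda_\ell/\lambda_j\ge1-j/\bar\ell\ge(\ell-j)/(2\ell)$, which gives A5.

Standardize the coordinates by the fixed operator $\bar\Gamma=\sum_j\bar\jmath^{\,-a}e_j\otimes e_j$. The healthy covariance becomes $I+E_\omega$, where $E_\omega\in\mathcal B$ commutes with $\omega$. The diseased covariance becomes $(I+E_\omega)(I+\Delta_\omega)$. We have $\|E_\omega\|_F\le\chi$, with $\chi=0$ in the tied case and $\chi^2=a^2b^2/k$ in the spaced case. In every choice below, $\chi$ and $\epsilon$ tend to zero as $n_D\to\infty$.

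On the standardized block coordinates $\mathbf x$, the log-likelihood ratio is $\frac12\mathbf x^\top A_\omega\mathbf x$ plus a constant, where
$$A_\omega=(I+E_\omega)^{-1}\omega(I+\omega)^{-1},\qquad\|A_\omega-\omega\|_F\le C(\chi+\epsilon)\epsilon=o(\epsilon).\tag{A.17}$$

*Step 2: no index suits two pairs.* We claim that, for every index $\Upsilon$ and all $\omega\ne\omega'$,
$$\mathcal R_\omega(\Upsilon)+\mathcal R_{\omega'}(\Upsilon)\ge c\epsilon^2/\sigma.\tag{A.18}$$

In (A.1), write $T_\omega=T_0+\Xi_\omega$. Here $T_0$ depends only on the first two coordinates, and $\Xi_\omega=\frac12(\mathbf x^\top A_\omega\mathbf x-\mathbf x'^\top A_\omega\mathbf x')$. The measure $Q_\omega\otimes Q_\omega$ factorizes over the first two coordinates, the block coordinates and the rest. Only the block factor depends on $\omega$.

The first factor has mass at least $c$. After normalization, it makes $T_0$ equal to $\sigma/(2+\sigma)$ times a difference of independent $\chi^2_2$ variables. Thus $T_0$ has a Laplace law with scale comparable to $\sigma$.

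Give $(\mathbf x,\mathbf x')$ the standard Gaussian law. Then $\mathbb E\Xi_\omega^2\le4\epsilon^2$ and $\mathbb E(\Xi_\omega-\Xi_{\omega'})^2\ge\epsilon^2/16$, by (A.17). The block laws of both populations are within $o(1)$ of the standard Gaussian in total variation, so their densities with respect to it tend to one in probability. The Paley–Zygmund and Chebyshev inequalities now give a set of probability at least $c$ on which

* $|\Xi_\omega-\Xi_{\omega'}|\ge\epsilon/8$ and $|\Xi_\omega|+|\Xi_{\omega'}|\le C\epsilon$;
* the block factors of $Q_\omega\otimes Q_\omega$ and $Q_{\omega'}\otimes Q_{\omega'}$ both have density at least $1/2$.

On this set, restrict $T_0$ to the middle third of the interval between $-\Xi_\omega$ and $-\Xi_{\omega'}$. Since $\epsilon\le\sigma$, this restriction has mass at least $c\epsilon/\sigma$. There $T_\omega$ and $T_{\omega'}$ have opposite signs and moduli at least $\epsilon/24$. The sign of $T_\Upsilon$ must differ from one of them, so (A.1) gives (A.18).

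*Step 3: Fano's inequality.* We use the following form. Suppose that $\omega$ is uniform on $\mathcal O$, and that each law of the data has Kullback–Leibler divergence at most $\mathcal K$ from a fixed law. If $\mathcal L\subset\mathcal O$ depends only on the data and $|\mathcal L|\le M<|\mathcal O|$, then
$$\mathbb P(\omega\in\mathcal L)\le(\mathcal K+\log2)/\log(|\mathcal O|/M).\tag{A.19}$$

Take as the fixed law the one with $E_\omega$ and $\omega$ replaced by zero. Then $\mathcal K\le C(n_H\chi^2+n_D\epsilon^2)$. By (A.18), at most one $\omega$ has $\mathcal R_\omega(\hat\Upsilon)<c\epsilon^2/(2\sigma)$. So if $n_H\chi^2+n_D\epsilon^2$ is at most a small multiple of $kb$, then (A.19) with $M=1$ gives
$$\max_\omega\mathbb E\mathcal R_\omega(\hat\Upsilon)\ge c\epsilon^2/\max(\rho,\epsilon).\tag{A.20}$$

In the tied case take $k=\lceil n_D^{1/(2\alpha+1+\theta)}\rceil$ and $b=\lfloor k^\theta\rfloor$. Then $n_D\epsilon^2\le2c_3^2kb$, so (A.20) holds for $c_3$ small. Here $\epsilon^2$ has the order of the first term of $r_\theta$.

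In the spaced case take $k=\lceil(n_Dn_H)^{1/(2\alpha+3)}\rceil$ and $b=\lfloor c_4k^2/n_H\rfloor$. If $b=0$, then $k^{2\alpha+1}\ge c_4n_D$, so the second term of $r_\theta$ is at most a multiple of the first and nothing more is needed. Otherwise $b\le k$ and $\chi^2\le Ck^3/n_H^2\to0$. Also
$$n_H\chi^2\le a^2c_4\,kb,\qquad n_D\epsilon^2\le(2c_3^2/c_4)\,kb .$$
Choosing first $c_4$ and then $c_3$ small gives (A.20), with $\epsilon^2$ of the order of the second term of $r_\theta$. The right side of (A.20) is increasing in $\epsilon$, so the two cases prove the lower bound.

Finally, suppose that the eigenfunctions are known, as in Remark 4.1 a). The tied construction with $b=1$ has $\phi_j=e_j$, so its lower bound still applies. For the upper bound, define the scores with $\phi_s$ and $\langle\phi_s,\hat\Gamma\phi_s\rangle$ in place of $\hat\phi_s$ and $\hat\lambda_s$. Then (A.10) holds and $d_{k,1}\le Ck^{-\alpha}$, so (A.16) gives the stated rate. ∎

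**Proof of Theorem 4.2.** Use the spaced construction, with $b$ a large constant and $k=\lceil(bn_H/c_4)^{1/2}\rceil$. Then $\epsilon^2\asymp n_H^{-\alpha}$ and $n_H\chi^2\le a^2c_4kb$.

*Step 1: a converse to Lemma 2.1.* We show that, for these pairs,
$$\mathcal R(\Upsilon_{A,h})\ge(c/\sigma)\min_{t\in\mathbb R}\|A_0-tA\|_F^2.\tag{A.21}$$
Here $Q(\mathcal H)\ge c$ and $m_Q=0$. Since $|\sinh(T/2)|\ge|T|/2$, (A.1) and (A.2) give
$$\mathcal R\ge c\,\mathbb E(\|\mathbf p_0\|\sin^2\varphi).$$
Write $\mathbf p_0=\bar A_0V$ and $\mathbf p=\bar AV+\bar h$, where $\bar A=S^{1/2}AS^{1/2}$ and similarly for $\bar A_0$. We have $\|\bar A_0\|_F\asymp\sigma$. If $(A,h)=0$, then $\mathcal R\ge c\sigma$ and (A.21) holds. Otherwise rescale the index so that $\|(\bar A,\bar h)\|=1$.

Put $Y=\|\mathbf p_0\|\|\mathbf p\|\sin\varphi$. Then $Y^2=\|\mathbf p_0\|^2\|\mathbf p\|^2-\langle\mathbf p_0,\mathbf p\rangle^2$ is a polynomial of degree four in $V$. Wick's formula gives
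$$\mathbb EY^2=\big\{\|\bar A_0\|_F^2\|\bar A\|_F^2-(\operatorname{tr}\bar A_0\bar A)^2\big\}+\tfrac12\|\bar A_0\bar A-\bar A\bar A_0\|_F^2+\big\{\|\bar A_0\|_F^2\|\bar h\|^2-\|\bar A_0\bar h\|^2\big\}.$$
The first bracket equals $\|\bar A\|_F^2\min_t\|\bar A_0-t\bar A\|_F^2$. The last is at least $c\sigma^2\|\bar h\|^2$, because $\bar A_0$ has a double eigenvalue of order $\sigma$. Hence $\mathbb EY^2\ge c\min_t\|A_0-tA\|_F^2$.

By equivalence of moments and the Cauchy–Schwarz inequality,
$$c\,\mathbb EY^2\le(\mathbb EY)^2\le\mathbb E(\|\mathbf p_0\|\sin^2\varphi)\;\mathbb E(\|\mathbf p_0\|\|\mathbf p\|^2)\le C\sigma\mathcal R .$$
This proves (A.21).

*Step 2: one basis suits few pairs.* Pass to the coordinates standardized by $\bar\Gamma$, which changes Hilbert–Schmidt distances by a bounded factor. The true quadratic part is $A^\flat+A_\omega$, where $A^\flat$ does not depend on $\omega$. The quadratic part of $\hat\Upsilon$ lies in
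$$\mathcal S=\operatorname{span}\{w_s\otimes w_s:s\le K\},\qquad w_s=\hat\lambda_s^{-1/2}\bar\Gamma^{1/2}\hat\phi_s .$$
This space depends only on the healthy sample. Let $\mathcal E'$ be the event that the Gram matrix of the $w_s$ has spectrum in $[1/2,6]$. Since $\Gamma\le\bar\Gamma\le2\Gamma$, (A.10) shows that $\mathcal E\subset\mathcal E'$.

Work on $\mathcal E'$, where $\|\sum_st_s\,w_s\otimes w_s\|_F\ge\|t\|/2$ for all $t\in\mathbb R^K$. Let $w_s'$ be the restriction of $w_s$ to the at most $k$ block coordinates. The orthogonal projectors onto $\mathcal B$ and $\mathcal S$ then satisfy
$$\operatorname{tr}(\Pi_{\mathcal B}\Pi_{\mathcal S}\Pi_{\mathcal B})\le4\sum_s\|w_s'\|^4\le24\sum_s\|w_s'\|^2\le144k .$$
Let $\mathcal B_0$ be spanned by the eigenvectors of $\Pi_{\mathcal B}\Pi_{\mathcal S}\Pi_{\mathcal B}$ with eigenvalue above $1/2$. Then $\dim\mathcal B_0\le288k$, and $\operatorname{dist}(B,\mathcal B_0)\le\sqrt2\operatorname{dist}(B,\mathcal S)$ for all $B\in\mathcal B$.

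Define
$$\mathcal L=\{\omega\in\mathcal O:\operatorname{dist}(A^\flat+\omega,\mathcal S)\le\epsilon/40\}$$
on $\mathcal E'$, and $\mathcal L=\emptyset$ otherwise. Differences of elements of $\mathcal L$ lie within $\epsilon/10$ of $\mathcal B_0$. The projections of these elements on $\mathcal B_0$ are therefore $0.4\epsilon$-separated, and they lie in a ball of radius $\epsilon$. A volume comparison gives $|\mathcal L|\le6^{288k}$.

Apply (A.19) to the healthy sample alone, for which $\mathcal K\le Cc_4kb$. Taking $c_4$ small and $b$ large gives $\mathbb P(\omega\in\mathcal L)\le1/4$. So with probability at least $1/2$, the event $\mathcal E'$ holds and $\omega\notin\mathcal L$. In that case (A.17) gives $\operatorname{dist}(A^\flat+A_\omega,\mathcal S)\ge\epsilon/50$. By (A.21), $\mathcal R(\hat\Upsilon)\ge c\epsilon^2/\sigma$, whatever the coefficients are. ∎
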